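\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TSC}{T_{\mathrm{SC}}}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}

\begin{document}

\title{The Price of Out-of-Order Results in Secure Distributed Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A master outsources a linear computation on confidential data to $n$ workers. At least $k$ of them respond, and no $z$ of them may learn anything about the data. Staircase codes shorten the master's wait by decoding from partial work, provided that each worker returns its subtasks in a prescribed order. We ask what is possible when the subtasks may come back in any order. We construct linear codes, called cube codes, whose decoding guarantee depends only on how many results each worker has returned, and we prove matching converses for arbitrary codes. At minimum storage, one cube code is optimal for all delays at once. With arbitrary storage and $z=1$, cube codes are optimal for every decoding requirement that treats the workers symmetrically. For $z\ge2$ this holds for symmetric requirements in which the $z$ leading workers are tied. As a consequence we determine, for all $(n,k,z)$, the least worst-case slowdown relative to Staircase codes run in order. With $\gamma=\frac{k(n-z)}{n(k-z)}$, the slowdown is at least $0.8\gamma$ at minimum storage, whereas with larger shares its optimum lies between $\ln\gamma-1$ and $\ln\gamma+2$.
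\end{abstract}

\section{Introduction}
We study a master who owns a confidential matrix $A$ and needs products $A\mathbf{x}$. It encodes $A$ into $n$ shares and gives them to untrusted workers, some of which will be slow or unresponsive. Bitar, Parag and El Rouayheb \cite{BPR17} proposed Staircase codes \cite{BR18} for this task. Each share is a list of subshares, which the worker multiplies by $\mathbf{x}$ one after another. The master can decode from $k$ complete lists, or from shorter pieces of more lists.

The description of these codes in \cite{BPR17} speaks of \emph{any} fraction $(k-1)/(d-1)$ of $d$ shares. As its example and analysis make clear, the \emph{leading} fraction is meant. The difference matters if a worker is itself a cluster whose machines hold one subshare each, or if the network delays or drops individual results. The master then has no control over which subtasks come back first.

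\begin{example}[Staircase code]\label{ex:sc}
The code of \cite{BPR17} for $n=3$ and $k=2$ splits $A$ into halves $A_1,A_2$ and uses random keys $R_1,R_2$ over $GF(5)$. Worker $i$ holds $A_1+iA_2+i^2R_1$, followed by $R_1+iR_2$. Two complete shares determine $A$, and so do the three first subshares. Suppose, however, that worker 3 returns its second subshare first. That subshare is padded by $R_2$, and the first subshares of workers 1 and 2 give only one equation on $A$. Decoding fails.
\end{example}

Staircase codes work because the early subshares of different workers carry the same keys. Such an alignment can be partly retained in every order.

\begin{example}[Cube code]\label{ex:cube}
Split $A$ into $11$ blocks. In each cell of a $2\times2\times2$ cube place a polynomial $R+D\xi+D'\xi^2$, where $R$ is a fresh key and $D,D'$ are generic combinations of the blocks of $A$. Worker $i$ holds the evaluations at a point $\xi_i$. Its two subshares are the two slices of the cube perpendicular to axis $i$.

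Take one slice from each worker. Whatever the choice, three cells are covered twice and one cell three times, which gives $3+2=5$ equations free of keys. Two complete shares give $8$ such equations. Now add three more polynomials, and copy their evaluations into both subshares. These give $6$ equations in the first case and $3$ in the second. In both cases the master has $11$ equations and can decode.
\end{example}

A subshare in Example~\ref{ex:cube} has $7$ blocks, so its size is $7/11$ of $A$, against $1/2$ in Example~\ref{ex:sc}. We show that this factor $14/11$ is unavoidable, and we find the corresponding factor for all parameters.

{\em Related work:}
Decoding a shared secret \cite{S79,MS81} from partial shares was studied by Wang and Wong \cite{WW08}. Huang et al.\ \cite{HLKB16} and Bitar and El Rouayheb \cite{BR18} attained the least download for every number of responding parties. In these results the downloaded parts are prescribed by the decoder. The delay analysis of \cite{BPR17} was extended to $z$ colluding workers in \cite{BPR20}. The scheme PRAC \cite{PRAC} also exploits unequal progress, by combining an outer fountain code with fresh keys in each round. It relies on the workers going through the rounds in the same order. We know of no earlier characterization for arbitrary order. The problem resembles a compound wiretap channel \cite{LKPS09}, where serving several receivers at once can be strictly harder than serving each one \cite{K11}.

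Several of our ingredients are borrowed. One cell of a cube is essentially one round of PRAC, and joining partial schemes by an outer code goes back to Stinson \cite{S94}. Giving each node its own axis of an array is familiar from regenerating codes, e.g., \cite{YB17}, and bivariate polynomials were used for multipartite secret sharing in \cite{TD09}. Superposing layers with different thresholds, and proving this optimal by Han's inequality \cite{H78}, is the method of priority encoding \cite{PET} and multilevel diversity coding \cite{YZ99}.

{\em Contributions:}
\emph{(i)} We construct cube codes and show that the largest data size compatible with a symmetric decoding requirement is the value of an explicit linear program. This is unrestricted in the non-colluding model of \cite{BPR17}. For $z\ge2$ it covers requirements in which the $z$ leading workers are tied, which include those of Staircase codes.
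\emph{(ii)} At minimum storage we characterize decodability for all $z$ and all amounts of progress.
\emph{(iii)} We determine the worst-case price of arbitrary order exactly, and show that extra storage reduces it from linear to logarithmic in $\gamma$.

\section{System Model}
Fix integers $1\le z<k\le n$. Write $K=k-z$, $N=n-z$, $[n]=\{1,\dots,n\}$, $x^+=\max(x,0)$ and $|y|=\sum_iy_i$.

{\em Computations model:} The matrix $A$ is a uniformly random $m\times\ell$ matrix over a finite field. The master decodes $A\mathbf{x}$ from the workers' responses alone. In the constructions, $m$ is a multiple of an integer that depends on the code parameters.

{\em General scheme:} An \emph{$(\alpha,M)$ code} is a randomized map, not necessarily linear, from $A$ to shares $S_1,\dots,S_n$. Each share consists of $\alpha$ subshares $S_{i,j}$ of dimension $(m/M)\times\ell$, where $M>0$ is rational. Any $z$ shares must be jointly independent of $A$. We measure entropy in subshares, so $H(S_{i,j})\le1$ and $H(A)=M$.

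{\em Decoding:} If the products of some subshares with $\mathbf{x}$ determine $A\mathbf{x}$ for every $\mathbf{x}$, then these subshares determine $A$. For linear codes the converse holds too. A \emph{profile} is a vector $y\in\{0,\dots,\alpha\}^n$. It is \emph{decodable} if every choice of $y_i$ subshares from each worker $i$ determines $A$. It is \emph{flat} if its $z$ largest entries are equal. For $z=1$ every profile is flat.

{\em Delay model:} Worker $i$ needs time $\theta_i\in(0,\infty]$ to process a matrix of the size of $A$, and at least $k$ of the $\theta_i$ are finite. By time $t$ it has returned $\min(\alpha,\lfloor Mt/\theta_i\rfloor)$ results. The waiting time $T$ is the first time at which this profile is decodable. Thus $T$ refers to the worst order. Let $\theta_{(1)}\le\dots\le\theta_{(n)}$ be the sorted delays. Staircase codes run \emph{in order} have waiting time \cite{BPR17,BPR20}
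\[
\TSC=\min_{k\le d\le n}\frac{\theta_{(d)}}{d-z}.
\]
The \emph{price} of a code is $\sup_\theta T/\TSC$. We denote by $\rho=\rho(n,k,z)$ its infimum over all codes, with any $\alpha$ and $M$.

We also use a stronger benchmark. Let $T_{\min}$ be the least $t$ such that
\begin{equation}\label{eq:tmin}
\sum_{i=z+1}^n\min\Big(\frac1K,\frac{t}{\theta_{(i)}}\Big)\ge1 .
\end{equation}
The $z$ fastest workers reveal nothing about $A$, so the others must deliver at least $H(A)$, as in \cite{HLKB16}. Hence no code whose shares have the Staircase size, $1/K$ of $A$, finishes before $T_{\min}$, even in order and with known delays. In particular $T_{\min}\le\TSC$.

\section{Main Results}
For $s>0$ and $y\in[0,\infty)^n$, let $Q_s(y)$ be a sum of $n$ independent Bernoulli variables with means $\min(y_i/s,1)$. Define
\[
\Psi_s(y)=s\,\E\big(Q_s(y)-z\big)^+ .
\]
This is nondecreasing in $y$, and
\begin{equation}\label{eq:psi}
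\Psi_s(y)=\sum_i\min(y_i,s)-s\,\E\min\big(Q_s(y),z\big).
\end{equation}
A \emph{weight vector} is a vector $\mu\in[0,1]^\alpha$ with $\sum_s\mu_s\le1$. We put $\Psi_\mu=\sum_{s=1}^\alpha\mu_s\Psi_s$.

\begin{theorem}\label{thm:main}
(a) For every rational weight vector $\mu$ and rational $M>0$, there is a linear $(\alpha,M)$ code, the cube code, for which every profile $y$ with $\Psi_\mu(y)\ge M$ is decodable.

(b) For every $(\alpha,M)$ code there is a weight vector $\mu$ such that $\Psi_\mu(y)\ge M$ for every flat profile $y$ all of whose permutations are decodable.
\end{theorem}

\noindent{\em Discussion:} Let $\mathcal P$ be a nonempty set of flat profiles, closed under permutations, each with more than $z$ nonzero entries. By Theorem~\ref{thm:main}, the largest $M$ for which all of $\mathcal P$ can be made decodable is exactly
\[
\max_\mu\ \min_{y\in\mathcal P}\ \Psi_\mu(y).
\]
The proof of (b) also applies to random order. If the entries of a flat profile $y$ are assigned to the workers uniformly at random, and the subshares are chosen uniformly at random, then they determine $A$ with probability at most $\Psi_\mu(y)/M$.

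Whether (b) extends to non-flat profiles for $z\ge2$ remains open. At the storage of Staircase codes, which is the minimum possible, neither flatness nor symmetry is needed.

\begin{theorem}\label{thm:min}
Consider $(\alpha,K\alpha)$ codes in which any $k$ complete shares determine $A$. In every such code, every decodable profile $y$ satisfies
\begin{equation}\label{eq:min}
\E\big(Q_\alpha(y)-z\big)^+\ge K,
\end{equation}
and consequently
\begin{equation}\label{eq:download}
|y|\ge\frac{4K}{4K+1}\,k\alpha .
\end{equation}
The cube code with $\mu_\alpha=1$ is such a code, and it decodes every profile satisfying \eqref{eq:min}.
\end{theorem}

\noindent{\em Discussion:} Within this class, the cube code minimizes $T$ for every $\theta$. It therefore minimizes the mean of $T$ under any delay distribution. However, \eqref{eq:download} shows that it saves at most $20\%$ of the $k$ shares downloaded by classical secret sharing. In order, Staircase codes divide that download by up to
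\[
\gamma=\frac{k(n-z)}{n(k-z)} .
\]
Applying \eqref{eq:download} with equal delays shows that every code in Theorem~\ref{thm:min} has price at least $\frac{4K}{4K+1}\gamma\ge0.8\gamma$.

Larger shares can do much better. For an integer $a\ge1$ and a real $b>0$, let
\[
G_{ab}=\frac1b\,\E\Big(\Bin\big(a+z,\min(b/a,1)\big)-z\Big)^+ .
\]
Write $X_b=z/b$, so that $\gamma=(1+X_K)/(1+X_N)$. With $J_0=\lceil X_K-X_N\rceil$, let
\[
\rho^*=\sum_{j=1}^{J_0}\frac1{X_N+j}+\frac{X_K}{X_N+J_0}.
\]

\begin{theorem}\label{thm:price}
For all $1\le z<k\le n$, the price $\rho$ is attained by a cube code, and
\begin{equation}\label{eq:game}
\frac1\rho=\max_{\nu}\ \min_{a\in\{K,\dots,N\}}\ \sum_{b=K}^{N}G_{ab}\,\nu_b ,
\end{equation}
where $\nu$ ranges over probability vectors. It satisfies
\begin{equation}\label{eq:log}
\ln\gamma-1\ \le\ \rho\ \le\ \rho^*\ \le\ \ln\gamma+2 ,
\end{equation}
and $\rho(cn,ck,cz)\to\rho^*$ as the integer $c$ tends to infinity. Moreover, for every $\epsilon>0$ some cube code, with shares at most $\rho^*+\epsilon$ times the minimum size, has $T\le(\rho^*+\epsilon)T_{\min}$ for all $\theta$.
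\end{theorem}

\noindent{\em Asymptotics:} Take $k=z+1$ and $n\ge2z$, so that $(z+1)/2\le\gamma<z+1$. At minimum storage, arbitrary order costs a factor at least $0.4(z+1)$ in the worst case. With shares $\ln z+O(1)$ times larger it costs $\ln z+O(1)$, and no amount of storage improves the leading term.

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Construction}
By grouping rows we may work over an extension field $\mathbb F$ as large as we wish. Multiplication by $\mathbf{x}$ commutes with $\mathbb F$-linear combinations of row blocks. Choose an integer $B\ge1$ such that $BM$ and all $B\mu_s/s^{n-1}$ are integers, and split $A$ into $BM$ blocks. Fix distinct $\xi_1,\dots,\xi_n\in\mathbb F$ and distinct $\beta_1,\dots,\beta_\alpha\in\mathbb F$.

A \emph{cube of side $s$} holds a polynomial $f_c$ of degree less than $n$ in each cell $c\in[s]^n$. The $z$ lowest coefficients of $f_c$ are fresh, uniformly random blocks. The other $n-z$, the \emph{data coefficients}, are linear combinations of the blocks of $A$. Let $W_i$ be the array with entries $W_i(c)=f_c(\xi_i)$. The cube contributes to $S_{i,j}$ the $s^{n-1}$ blocks
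\[
\sum_{c_i=1}^s\beta_j^{\,c_i-1}\,W_i(c),
\]
one for each value of the coordinates of $c$ other than $c_i$. We use $B\mu_s/s^{n-1}$ cubes of side $s$ for each $s$, and pad each subshare with zeros to $B$ blocks. Let $C$ be the matrix, to be chosen below, that maps the blocks of $A$ to all the data coefficients.

Given $A$, any $z$ evaluations of $f_c$ are uniform, independently across cells and cubes. Hence the code is private.

Suppose that $y_i$ subshares arrive from worker $i$, and consider one cube of side $s$. Put $r_i=\min(y_i,s)$. The rows $(1,\beta_j,\dots,\beta_j^{s-1})$ of any $r_i$ received subshares are linearly independent. Take them as the first rows of an invertible $s\times s$ matrix $P_i$, and define a new array of polynomials by
\[
\tilde f=(P_1\otimes\dots\otimes P_n)f .
\]
The master knows the first $r_i$ slices along axis $i$ of the array obtained by applying $P_i$ to $W_i$ along that axis. By applying the other matrices along the other axes, it obtains $\tilde f_c(\xi_i)$ for every $c$ with $c_i\le r_i$. It thus knows $n_c=\#\{i:c_i\le r_i\}$ evaluations of $\tilde f_c$.

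The corresponding $n_c\times n$ Vandermonde matrix has rank $n_c$, and its first $z$ columns have rank $\min(n_c,z)$. Eliminating the keys therefore leaves $(n_c-z)^+$ independent combinations of the data coefficients of $\tilde f_c$. For a uniformly random cell $c$, the number $n_c$ is distributed as $Q_s(y)$. Since $P_1\otimes\dots\otimes P_n$ is invertible, the cube yields
\[
\sum_c(n_c-z)^+=s^{n-1}\Psi_s(y)
\]
independent combinations of its data coefficients. All cubes together yield $B\Psi_\mu(y)$.

If $\Psi_\mu(y)\ge M$, collect $BM$ of these combinations as the rows of a matrix $D$, which does not depend on $C$. The master decodes if $\det(DC)\ne0$. This determinant is a nonzero polynomial of degree $BM$ in the entries of $C$, because $D$ has a right inverse. There are at most $2^{n\alpha}$ sets of received subshares. So if $|\mathbb F|>2^{n\alpha}BM$, one choice of $C$ makes all the determinants nonzero. This proves (a).

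\subsection{Converse}
For $V\subseteq[n]\times[\alpha]$, let $S_V$ be the corresponding subshares. Let $\sigma$ permute the workers uniformly at random and, independently within each worker, permute the subshares uniformly at random. Define
\[
g(V)=\E_\sigma H(S_{\sigma V}),\qquad h(V)=\E_\sigma H(S_{\sigma V}\mid A).
\]
Both functions are monotone and submodular. They depend only on the profile $y$ of $V$, up to permutation, so we also write $g(y)$ and $h(y)$. By submodularity they are concave in each entry of $y$. By privacy, $g(y)=h(y)$ if $y$ has at most $z$ nonzero entries. Write $g(V\mid V')=g(V\cup V')-g(V')$.

Put $u(t)=g([z]\times[t])/z$ for $0\le t\le\alpha$. Let $\delta_t=u(t)-u(t-1)$ and $\delta_{\alpha+1}=0$. Submodularity and symmetry give $1\ge\delta_1\ge\dots\ge\delta_\alpha\ge0$. Hence $\mu_s=\delta_s-\delta_{s+1}$ defines a weight vector, and
\begin{equation}\label{eq:u}
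u(t)=\sum_{s=1}^\alpha\mu_s\min(t,s),\qquad t=0,\dots,\alpha .
\end{equation}

\begin{claim}\label{cl:g}
If $y$ is flat, then $g(y)\le\sum_iu(y_i)$. If $y$ has at most $z$ nonzero entries, then $g(y)\ge\sum_iu(y_i)$.
\end{claim}
\begin{proof}
Let $c_t=\#\{i:y_i\ge t\}$ and $V_t=\bigcup_{j\le t}[c_j]\times\{j\}$. Then $\sum_iu(y_i)=\sum_tc_t\delta_t$, and
\[
g(y)=\sum_t g\big([c_t]\times\{t\}\mid V_{t-1}\big).
\]
For $0\le c\le e\le n$, let
\[
\Delta_t(c,e)=g\big([c]\times\{t\}\mid[e]\times[t-1]\big).
\]
This is nonincreasing in $e$. By submodularity and symmetry it is concave in $c$, and it vanishes at $c=0$. Also $\Delta_t(z,z)=z\delta_t$.

If $y$ is flat, each nonzero $c_t$ is at least $z$. Since $V_{t-1}\supseteq[c_t]\times[t-1]$, the corresponding term is at most
\[
\Delta_t(c_t,c_t)\le\frac{c_t}{z}\Delta_t(z,c_t)\le c_t\delta_t .
\]
If $y$ has at most $z$ nonzero entries, then $V_{t-1}\subseteq[z]\times[t-1]$. The $t$th term is then at least $\Delta_t(c_t,z)\ge c_t\delta_t$.
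\end{proof}

The next claim says that the received subshares contain at least as much key as they do in a cube code.

\begin{claim}\label{cl:h}
For every profile $y$,
\[
h(y)\ge h^*(y)\triangleq\sum_s\mu_s\,s\,\E\min\big(Q_s(y),z\big).
\]
\end{claim}
\begin{proof}
We use induction on the number of nonzero entries and, for a fixed number, downward induction on $|y|$. If $y$ has at most $z$ nonzero entries, then \eqref{eq:u} and Claim~\ref{cl:g} give
\[
h^*(y)=\sum_iu(y_i)\le g(y)=h(y).
\]
Suppose that $y$ has more than $z$ nonzero entries, and let $t$ be the smallest. If $t=\alpha$, then
\[
h^*(y)=zu(\alpha)=h([z]\times[\alpha])\le h(y).
\]
Otherwise, obtain $y^0$ and $y^1$ from $y$ by replacing one entry $t$ with $0$ and with $t+1$, respectively. By concavity,
\begin{equation}\label{eq:step}
h(y)\ge\frac{1}{t+1}h(y^0)+\frac{t}{t+1}h(y^1).
\end{equation}
Each term of $h^*$ satisfies \eqref{eq:step} with equality. Indeed, if $s\ge t+1$, the term is affine in the modified entry on $[0,t+1]$. If $s\le t$, at least $z$ other entries are at least $s$, so the term equals $\mu_ssz$ at all three profiles. The induction hypothesis applies to $y^0$ and $y^1$, and the claim follows.
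\end{proof}

For a flat profile $y$, the two claims, \eqref{eq:u} and \eqref{eq:psi} give
\[
g(y)-h(y)\le\sum_iu(y_i)-h^*(y)=\Psi_\mu(y).
\]
The left side is $\E_\sigma I(A;S_{\sigma V})$, where $V$ has profile $y$. It is at least $M$ times the probability that $S_{\sigma V}$ determines $A$. This proves (b) and the statement on random order.

\section{Proof of Theorem~\ref{thm:min}}
For a set $Z$ of workers, let $S_Z$ denote their shares. Let $|Z|=z$ and $i\notin Z$. Choose a set $Z'$ of $K$ workers that contains $i$ and is disjoint from $Z$. Then
\[
K\alpha=I(A;S_{Z'}\mid S_Z)\le\sum_{j\in Z'}H(S_j\mid S_Z).
\]
Each summand is at most $\alpha$, so $H(S_i\mid S_Z)=\alpha$. By the chain rule and privacy, any $j\le z$ shares have entropy $j\alpha$ given $A$.

Define $g$ and $h$ as before, but without permuting the workers. The function $h$ is still concave in each entry. Let $\mathbf b$ have independent Bernoulli entries with means $y_i/\alpha$. Applying concavity to one entry at a time gives
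\[
h(y)\ge\E\,h(\alpha\mathbf b)\ge\alpha\,\E\min\big(Q_\alpha(y),z\big).
\]
Also $g(y)\le|y|$. If $y$ is decodable, then $K\alpha=g(y)-h(y)\le\Psi_\alpha(y)$, which is \eqref{eq:min}. The claims about the cube code follow from Theorem~\ref{thm:main}(a), since $k$ complete shares satisfy \eqref{eq:min}.

For \eqref{eq:download} we use Scarf's mean and variance argument \cite{Scarf}. The variable $Q_\alpha(y)$ has mean $w=|y|/\alpha$ and variance at most $w$. We may assume $w<k$, so that $\tau=2K+z-w>0$. Since $x^+\le(x+\tau)^2/(4\tau)$ for all real $x$, \eqref{eq:min} gives $K\le(4K^2+w)/(4\tau)$. This rearranges to $4Kk\le(4K+1)w$.

\section{Proof of Theorem~\ref{thm:price}}
We need a representation of $G$. Let $E_1,E_2,\dots$ be exponential variables of rate $1$, and let $\Gamma$ be a Gamma variable of shape $z+1$ and rate $1$, all independent. Put
\[
\eta_a=\frac{z\,(E_1+\dots+E_a)}{a\,\Gamma}.
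\]
We have $\E\Gamma^{-1}=1/z$ and, for $z\ge2$, $\E\Gamma^{-2}=1/(z(z-1))$. Therefore
\begin{equation}\label{eq:var}
\E\eta_a=1,\qquad\Var\,\eta_a=\frac{z+a}{a(z-1)}\quad(z\ge2).
\end{equation}

\begin{claim}\label{cl:G}
If $b\ge a$, then $G_{ab}=a/b=X_b/X_a$. If $0<b\le a$, then $G_{ab}=\E(X_a+\eta_a-X_b)^+$. In particular $G_{ab}\le1$.
\end{claim}
\begin{proof}
The first case is immediate. In the second, let $p=b/a$, and realize the binomial as the number $Q$ of points below $p$ among $a+z$ independent uniform points of $[0,1]$. Let $\omega$ be the $(z+1)$th smallest point. Given $\omega$, the $z$ smaller points are uniform on $[0,\omega]$, so $\E\min(Q,z)=z\,\E\min(p/\omega,1)$.

The law of $\omega$ is Beta$(z+1,a)$, so $z/(a\omega)$ is distributed as $X_a+\eta_a$. In particular $z\,\E(p/\omega)=(a+z)p=\E Q$. Subtracting gives $\E(Q-z)^+=z\,\E(p/\omega-1)^+$. Now divide by $b$.
\end{proof}

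\subsection{Exact value of the price}
Let $v$ be the right side of \eqref{eq:game}, and let $\mathbf 1_d$ be a vector with $d$ ones and $n-d$ zeros. By definition,
\begin{equation}\label{eq:scale}
\Psi_s\Big(\frac La\mathbf 1_{a+z}\Big)=L\,G_{a,L/s}\qquad(L>0).
\end{equation}

Take a rational optimal $\nu$ and let $L=\mathrm{lcm}(K,\dots,N)$. Use the cube code with $\alpha=L/K$, $M=Lv$, and $\mu_{L/b}=\nu_b$ for $K\le b\le N$. By \eqref{eq:scale}, it decodes from any $L/a$ subshares of each of $d=a+z$ workers, for every $K\le a\le N$. These have arrived by time $\theta_{(d)}/(va)$. Hence $T\le\TSC/v$.

Conversely, let a code have finite price $r$, and let $K\le a\le N$. Give delay $1$ to any $a+z$ workers and delay $\infty$ to the others. Then $\TSC=1/a$, so the profile at time $r/a$ is decodable. This profile has $a+z$ equal nonzero entries, each at most $rM/a$. Theorem~\ref{thm:main}(b) and \eqref{eq:scale} give a single weight vector $\mu$ with
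\[
\sum_s\mu_s\,G_{a,\,rM/s}\ge\frac1r\qquad\text{for all }K\le a\le N .
\]
By Claim~\ref{cl:G}, $G_{ab}$ is linear and increasing as a function of $X_b$ up to $X_a$, and convex and nonincreasing afterwards. Replace each value $b=rM/s$ above $N$ by $N$, and each value below $K$ by $K$. Replace any other non-integer value by the mixture of its two neighboring integers that preserves the mean of $X_b$. None of the sums decreases. Hence $v\ge1/r$, which proves \eqref{eq:game}.

\subsection{Upper bound on the price}
For $X>0$ and integers $J\ge0$, let
\[
q_J(X)=\sum_{j=1}^J\frac1{X+j}+\frac{X_K}{X+J},\qquad q(X)=\min_Jq_J(X).
\]
The minimum exists because
\[
q_{J+1}(X)-q_J(X)=\frac{X+J-X_K}{(X+J)(X+J+1)} .
\]
This identity also shows that $q(X_N)=q_{J_0}(X_N)=\rho^*$, and that $q(X)=X_K/X$ for $X\ge X_K$. For $X\le X_K$ the minimum is attained at some $J\ge1$. Since $q_{J+1}(X)=1/(X+1)+q_J(X+1)$, we get
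\begin{equation}\label{eq:rec}
q(X)=\frac1{1+X}+q(1+X),\qquad0<X\le X_K .
\end{equation}

Let $U(X)=X\min(q(X),\rho^*)$ and $U(0)=0$. Each function $Xq_J(X)$ is concave and nondecreasing, so $U$ is concave, nondecreasing and $\rho^*$-Lipschitz. As $q$ is decreasing, $U(X)=Xq(X)$ for $X\ge X_N$. Let $L$ be a large multiple of $K$, and set
\[
\alpha=\frac LK,\qquad M=\frac L{\rho^*}-n,\qquad u(x)=\frac{L}{z\rho^*}\,U\Big(\frac{zx}L\Big).
\]
The function $u$ is concave, nondecreasing, $1$-Lipschitz and constant on $[\alpha,\infty)$. So \eqref{eq:u} holds for a rational weight vector $\mu$, and $\sum_s\mu_s\min(x,s)\le u(x)$ for all real $x\ge0$. Take the cube code with these parameters. Since $s\,\E\min(Q_s(y),z)\le\min(|y|,zs)$, \eqref{eq:psi} gives
\begin{equation}\label{eq:fluid}
\Psi_\mu(y)\ge\sum_iu(y_i)-z\,u(|y|/z)
\end{equation}
for every profile $y$.

At time $(L/M)T_{\min}$, worker $i$ has returned $\lfloor x_i\rfloor$ results, where $x_i=\min(\alpha,LT_{\min}/\theta_i)$. By \eqref{eq:tmin}, the $N$ smallest $x_i$ sum to $L$. Let $\bar x$ be the largest of these $N$ values, and lower the other $z$ entries to $\bar x$. Then $L/N\le\bar x\le L/K$. So $X=z\bar x/L$ lies in $[X_N,X_K]$, and $|x|=L(1+X)$.

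By concavity, $u(x_i)\ge x_iu(\bar x)/\bar x=x_iq(X)/\rho^*$. Rounding down costs at most $1$ for each $i$. Hence \eqref{eq:fluid} and \eqref{eq:rec} give
\[
\Psi_\mu(\lfloor x\rfloor)\ge\frac{L(1+X)}{\rho^*}\big(q(X)-q(1+X)\big)-n=M .
\]
Thus $T\le(L/M)T_{\min}$. The shares are $K\alpha/M=L/M$ times the minimum size, and $L/M\to\rho^*$ as $L\to\infty$. This proves the last statement of the theorem. It also gives $\rho\le\rho^*$, because $T_{\min}\le\TSC$.

If $J_0=0$, then $\rho^*=\gamma=1$. Otherwise, $X_K\le X_N+J_0\le X_K+1$ gives
\[
\rho^*\le1+\ln\frac{X_N+J_0}{X_N+1}+1\le\ln\gamma+2 .
\]

\subsection{Lower bound on the price}
Since $G_{ab}\le1$, we have $\rho\ge1$, and we may assume $\ln\gamma>2$. As $\gamma<z+1$, this forces $z\ge7$. We weight row $a$ of $G$ by $\pi(a)$, where
\[
\pi(t)=\frac{z}{t(t+z)},\qquad\int_K^N\pi(t)\,dt=\ln\gamma .
\]
Fix an integer $b\ge1$ and write $Y=X_b$. The rows $a\le b$ contribute
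\begin{equation}\label{eq:head}
\sum_{a=1}^b\pi(a)G_{ab}=\frac1b\sum_{a=1}^b\frac z{a+z}\le Y\ln\Big(1+\frac1Y\Big).
\end{equation}
For $a>b$, the variable $\eta_a$ is the conditional expectation of $\eta_b$ given $\Gamma$ and $E_1+\dots+E_a$. By Claim~\ref{cl:G} and Jensen's inequality, $G_{ab}\le\E(z/a+\eta_b-Y)^+$. Both this bound and $\pi(a)$ are nonincreasing in $a$. Comparing the sum with an integral over $t>b$ and substituting $X=z/t$, we get
\begin{align*}
\sum_{a>b}\pi(a)G_{ab}&\le\E F(\eta_b),\\
F(\eta)&\triangleq\int_0^Y\frac{(X+\eta-Y)^+}{1+X}\,dX .
\end{align*}
The derivative $F'(\eta)=\int_{(Y-\eta)^+}^Y dX/(1+X)$ is $1$-Lipschitz on $[0,\infty)$. Hence $\E F(\eta_b)\le F(1)+\frac12\Var\,\eta_b$. Moreover,
\[
F(1)\le\int_{Y-1}^Y\frac{X+1-Y}{1+X}\,dX=1-Y\ln\Big(1+\frac1Y\Big).
\]
Adding \eqref{eq:head} and using \eqref{eq:var},
\[
\sum_{a\ge1}\pi(a)G_{ab}\le\frac{2z-1}{2z-2}+\frac{z}{2(z-1)}\cdot\frac1b .
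\]
Since $G_{1b}=1/b$, we can remove the last term by lowering the weight of row $1$ by $z/(2z-2)\le7/12<\pi(1)$. The new weights $\pi'_a$ are nonnegative, and $\sum_{a=K}^N\pi'_a\ge\ln\gamma-7/12$. Averaging the rows of \eqref{eq:game} with these weights gives
\[
\rho\ge\frac{2z-2}{2z-1}\Big(\ln\gamma-\frac7{12}\Big)\ge\ln\gamma-\frac7{12}-\frac{\ln(z+1)}{2z-1}.
\]
For $z\ge7$ the last fraction is below $1/6$. This completes the proof of \eqref{eq:log}.

\subsection{Limit for proportional parameters}
Scaling $(n,k,z)$ by $c$ leaves $X_N$, $X_K$ and $\rho^*$ unchanged. Let $\rho_c\le\rho^*$ be the price of the scaled system, and let $\nu$ be optimal for it in \eqref{eq:game}. Put $U_c(X)=\rho_c\sum_b\nu_b\min(X,X_b)$. Both cases of Claim~\ref{cl:G} can be written as
\[
G_{ab}=\Big(1+\frac1{X_a}\Big)\min(X_a,X_b)-\E\min(X_a+\eta_a,X_b).
\]
So every row $a$ of the scaled game satisfies
\[
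\Big(1+\frac1{X_a}\Big)U_c(X_a)-\E\,U_c(X_a+\eta_a)\ge1 .
\]
The functions $U_c$ are $\rho^*$-Lipschitz, vanish at $0$, and are constant beyond $X_K$. Pass to a subsequence along which $\rho_c$ tends to $r=\liminf\rho_c$ and $U_c$ converges uniformly to some $U_\infty$. The points $X_a$ become dense in $[X_N,X_K]$, and $\Var\,\eta_a\to0$ uniformly by \eqref{eq:var}. Therefore $\tilde q(X)=U_\infty(X)/X$ satisfies $\tilde q\le r$ and
\[
\tilde q(X)\ge\frac1{1+X}+\tilde q(1+X),\qquad X_N\le X\le X_K .
\]
At $X=X_K$ this says that the constant value of $U_\infty$ on $[X_K,\infty)$ is at least $X_K$. Applying the inequality $J_0$ times from $X_N$ gives $r\ge\tilde q(X_N)\ge q_{J_0}(X_N)=\rho^*$. Hence $\rho_c\to\rho^*$.

\section{Numerical Examples}
For $(n,k,z)=(4,2,1)$, the matrix in \eqref{eq:game} is
\[
G=\begin{pmatrix}1&1/2&1/3\\5/8&1&2/3\\43/81&68/81&1\end{pmatrix}.
\]
All entries of $G\,(856,364,417)^T$ and of $(634,112,891)\,G$ equal $1177$, and both vectors sum to $1637$. Hence $\rho=1637/1177\approx1.39$.

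The upper left $2\times2$ block belongs to $(3,2,1)$. There the vectors $(8,6)^T$ and $(6,8)$ show in the same way that $\rho=14/11$. So the code of Example~\ref{ex:cube} has the least price among all codes, linear or not, with any storage.

For $(200,101,100)$ we have $\gamma=50.5$ and $\rho^*=\sum_{j=1}^{100}1/j<5.19$. Every code of minimum storage has price at least $40.4$, while shares $5.19$ times larger bring the price below $5.19$.

These figures are worst cases over the delays. They also assume that $A$ has many rows, since a cube of side $s$ has $s^n$ cells. We have not tried to minimize the number of blocks or the field size.

\end{document}
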